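# Limits of Online Inference in Decision-Making with Matrix Context and Multiple Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Sun and Zhang study online decisions in which the context is a Gaussian matrix and each action has a low-rank reward parameter. They obtain regret of order $n^{2/3}$, a tradeoff between regret and estimation error, and entrywise confidence intervals under constant exploration. They treat two actions and regard this as no loss of generality. We determine how far each of these three results can be improved, and show that the answers change once there is a third action. For pairwise separated $d\times d$ parameters of rank $r$, regret is logarithmic with two actions, but its minimax order is $(dr)^{2/3}n^{1/3}$ with three or more. This is one level of a hierarchy $n^{1/2},n^{1/3},n^{1/4},\dots$, all attained by one policy. We also find, up to constants, the minimax estimation error and the instance-optimal interval length under a regret budget. The length depends on the order of contact between the rank-$r$ matrices and a face of the convex hull of the parameters. Under polylogarithmic regret it is $n^{-\gamma+o(1)}$, and the exponents that occur are exactly $1/2$, $1/4$ and the rational numbers in $[0,1/6]$.

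*Keywords*: online inference, contextual bandit, low-rank matrix, minimax lower bound, regret.

## 1 Introduction

In mobile health and other image-based applications, a decision often has more than two options. A treatment may be offered at several doses, or as a mixture of two others. The experimenter wants to treat patients well during the study, and to report afterwards how each option acts on each part of the image.

In this paper, we consider the model of Han, Sun and Zhang (2022), abbreviated HSZ, with $K\ge2$ actions. At time $t\le n$, a policy sees $X_t\in\mathbb R^{d_1\times d_2}$, chooses $a_t\in\{0,\dots,K-1\}$ and receives
$$y_t=\langle M_{a_t},X_t\rangle+\xi_t .$$
The context is standard Gaussian, each $M_i$ has rank at most $r$, and $d=d_1\ge d_2\ge r$. The gap of action $i$ and the regret are
$$g_i(x)=\max_j\langle M_j-M_i,x\rangle,\qquad R_n=\sum_{t=1}^n\mathbb E\,g_{a_t}(X_t).$$

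For $K=2$, HSZ give three guarantees, which we quote up to logarithms and arbitrarily small powers of $n$. First, the regret can be made of order $n^{2/3}$. Second, a regret budget $R\ge n^{2/3}$ yields squared estimation error $dr/R$. Third, a linear form $\langle M_i,T\rangle$ has a root-$n$ confidence interval if exploration never decays, which costs linear regret.

With two distinct parameters, each action is optimal for half of the contexts. With more actions, a parameter can lie inside a $k$-dimensional face of the convex hull of the others, as an intermediate dose or a mixture may. Its gap is then below $\tau$ with probability of order $\tau^k$. A budget $R$ therefore buys about $n(R/n)^{k/(k+1)}$ observations of that action. These contexts are nearly orthogonal to the face, so they reveal little about movement along it. The rank constraint may rule out such movement, or may rule it out only at a high order. Our results make these effects precise.

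- We determine the minimax regret in Theorem 2.1. If each parameter stays away from the hull of any $k\le K-2$ others, it has order $(dr)^{\frac{k+1}{k+2}}n^{\frac1{k+2}}$. Under pairwise separation and $K\ge3$, the exponent $2/3$ thus improves to $1/3$ and no further.
- We determine the minimax estimation error under a regret budget in Theorem 2.2. For three actions, $dr/R$ improves to $dr/\sqrt{nR}+1/(R\sqrt{\log(en/R)})$ and no further.
- We determine the shortest valid interval at a given instance in Theorem 3.2. Root-$n$ inference with sublinear regret is possible exactly when the parameter of interest is a vertex of the hull.
- We classify the resulting exponents in Theorems 4.1 and 4.2. With three actions and polylogarithmic regret, the optimal length for one entry can be $n^{-1/(4r-4)+o(1)}$, so the rank enters the exponent of $n$. With four actions, every rational exponent in $(0,1/6]$ occurs.

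### 1.1 Related Literature

Three lines of work are closest to ours.

**Regret with Stochastic Contexts.** Goldenshluger and Zeevi (2013) obtained logarithmic regret for two actions under a margin condition. Bastani, Bayati and Khosravi (2021) showed that greedy play achieves it for two actions with diverse contexts, and can fail with more actions. The polylogarithmic bound of Bastani and Bayati (2020) for $K$ actions assumes that each action is either optimal on a substantial set of contexts or uniformly suboptimal. Under a margin condition alone, gap-dependent analyses such as Hamidi and Bayati (2020) lead to upper bounds of order $n^{1/3}$, up to logarithms. We know of no earlier matching lower bound for Gaussian contexts, nor of the hierarchy in Theorem 2.1, even for vectors. Its logarithmic case is included only for comparison.

**Tradeoffs Between Regret and Inference.** Simchi-Levi and Wang (2023) showed that, in multi-armed bandits, estimation error times root regret is at best of constant order. Duan, Ma, Jiang and Xia (2024) studied this tradeoff for sparse linear bandits and removed it under covariate diversity. The preprint arXiv:2612.06557 bounds from below the product of root regret and interval length, both evaluated at one instance. Section 3 takes the same instancewise view. In our model, $\sqrt R$ times the optimal length tends to zero whenever $R=o(n)$, often polynomially, so a product law does not describe the answer.

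**Moduli and Singular Rates.** Describing a rate by a modulus of continuity goes back to Donoho and Liu (1991), and our two-point argument for intervals follows Low (1997). The $\epsilon^{1/m}$ sensitivity of a Jordan block is classical (Trefethen and Embree, 2005). Resolution of singularities is a standard tool for singular statistical models (Watanabe, 2009). Here the model is regular under uniform exploration, and the fractional rates come from the regret constraint.

### 1.2 Notations and Organization

We write $\|\cdot\|$ for the Frobenius norm, $\mathcal M_r$ for the matrices of rank at most $r$, $P_E$ for orthogonal projection onto $E$, and $I\{\cdot\}$ for an indicator. The standard Gaussian measure is $\mu$, and integrals against $\mu$ hold all estimates fixed. The constants $c,C$ and those implicit in $\asymp$ may change from line to line. In Section 2 they depend only on $K$ and on the quantities $\sigma,\Delta$ introduced there. In Sections 3 and 4 they may also depend on the instance, $T$ and the confidence level.

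Section 2 treats regret and estimation, Section 3 treats parameter inference, and Section 4 identifies the rates that occur. Appendix A proves the theorems and Appendix B proves the lemmas.

## 2 Limits of Decision Making and Low-Rank Estimation

We first describe the parameter classes and a policy, and then state matching lower and upper bounds.

### 2.1 Sequential Decision Making with Multiple Actions

**Assumption 1.**

(i) The entries of the contexts are i.i.d. $\mathcal N(0,1)$. The noises are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the contexts, with $\sigma>0$ known.

(ii) Each $M_i$ lies in $\mathcal M_r$ and has $\|M_i\|\le1$, with $r$ known.

Let $\Theta_0$ be the set of these instances, and fix $0<\Delta\le1/(2K)$. For $1\le k\le K-1$, let $\Theta_k$ contain the instances in which every $M_i$ is at distance at least $\Delta$ from the convex hull of any $k$ other parameters. Thus $\Theta_1$ asks only for pairwise separation. It already implies the margin condition $\mathbb P(|\langle M_i-M_j,X\rangle|\le t)\le t/\Delta$.

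Our policy tries an action only where it appears nearly optimal. The tolerance is set to the accuracy with which that action's reward can be learned from such contexts.

> **Algorithm 1: Exploration Near the Decision Boundary**
>
> Let $p=dr+\log n$, let $\Lambda$ be a large constant depending on $K$ and $\sigma$, and start from $\widehat M_i=0$. Epoch $\ell=0,1,\dots$ has $2^\ell\lceil\Lambda p\rceil$ rounds. Put $\nu=2^{-\ell}$.
>
> 1. Set $\hat g_i(x)=\max_j\langle\widehat M_j-\widehat M_i,x\rangle$. Solve $\hat s_i^2\,\mu(\hat g_i\le\hat s_i)=\nu$ for $\hat s_i>0$, and set $\widehat A_i=\{\hat g_i\le\hat s_i\}$.
> 2. In each round, draw $i$ uniformly. If $X_t\in\widehat A_i$, take action $i$ and record the observation. Otherwise take an action with estimated gap zero.
> 3. At the end of the epoch, refit each $\widehat M_i$ by least squares over $\{M\in\mathcal M_r:\|M\|\le1\}$, using its recorded observations from this epoch.

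The equation in Step 1 has a unique solution, because its left side increases continuously from $0$ to $\infty$. The algorithm serves to establish statistical limits. We make no claim about its storage or running time.

### 2.2 Minimax Regret

**Theorem 2.1.** *Under Assumption 1, let $0\le k\le K-2$, $d\ge2Kr$ and $n\ge dr$.*

*(i) Every policy satisfies*
$$\sup_{\Theta_k}R_n\ge c\,(dr)^{\frac{k+1}{k+2}}\,n^{\frac1{k+2}} .$$

*(ii) Algorithm 1 satisfies $\sup_{\Theta_k}R_n\le C\,p^{\frac{k+1}{k+2}}n^{\frac1{k+2}}$ and $\sup_{\Theta_{K-1}}R_n\le Cp\log n$.*

The bounds match up to constants when $n\le e^{dr}$, and the algorithm knows neither $k$ nor $\Delta$. In the lower bound, every parameter has rank exactly $r$ and condition number one, and only $M_0$ is unknown. The polynomial regret on $\Theta_1$ therefore arises without ties between parameters or poor conditioning. It comes from not knowing whether a middle action is optimal on a thin wedge of contexts.

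### 2.3 Estimation under a Regret Budget

Let $\mathcal E(R)$ be the infimum of $\sup_{\Theta_1}\max_i\mathbb E\|\widetilde M_i-M_i\|^2$ over all estimators $\widetilde M_i$ and all policies with $\sup_{\Theta_1}R_n\le R$.

**Theorem 2.2.** *Under Assumption 1, let $K\ge3$, $d\ge2Kr$ and $n\le e^{dr}$. There is a constant $C_*\ge1$ such that, for $C_*(dr)^{2/3}n^{1/3}\le R\le n$,*
$$\mathcal E(R)\asymp\frac{dr}{n}\Big(\frac nR\Big)^{\frac{K-2}{K-1}}+\frac1{R\sqrt{\log(en/R)}} .$$

By Theorem 2.1, this covers every feasible budget up to a constant. The first term comes from directions orthogonal to the hull, which can be learned near a decision boundary. The second comes from the few directions along the hull, and carries no factor $dr$. Its logarithm reflects the Gaussian tail: a context of size $\lambda$ costs regret of order $\lambda$ and supplies information of order $\lambda^2$.

## 3 Parameter Inference under a Regret Budget

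We now fix the dimensions and the instance and let $n\to\infty$. The target is $\langle M_0,T\rangle$. An interval is *valid* if its coverage is at least $1-\alpha$ throughout $\Theta_0$, where $0<\alpha<1/2$. Regret and length are evaluated at the true instance.

### 3.1 Online Inference Procedure

The procedure first identifies the vertices of the hull and the face that contains $M_0$. It then takes action $0$ on contexts where this face is nearly optimal, and on a few very large contexts.

> **Algorithm 2: Inference with Regret Budget $R$**
>
> Put $b=R/n$ and $t_n=(\log n)^{-1/4}$.
>
> 1. Take each action $\lceil\log^2n\rceil$ times and compute ordinary least squares estimates $\check M_i$. Let $\widehat{\mathcal V}$ contain each $i$ for which $\check M_i$ is farther than $t_n$ from the hull of the other estimates. Let $\widehat{\mathcal F}$ contain each $j\in\widehat{\mathcal V}$ that has weight at least $\sqrt{t_n}$ in some convex combination of $\{\check M_l:l\in\widehat{\mathcal V}\}$ within $t_n$ of $\check M_0$. If $\widehat{\mathcal F}$ is empty or this step needs more than $n/4$ rounds, act arbitrarily and report $\mathbb R$.
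> 2. Run Algorithm 1 on $\widehat{\mathcal V}$ until round $\lfloor n/2\rfloor$. Freeze its estimates and set
> $$\widehat G(x)=\max_{j\in\widehat{\mathcal V}}\langle\widehat M_j,x\rangle-\min_{j\in\widehat{\mathcal F}}\langle\widehat M_j,x\rangle .$$
> 3. Solve $\tau\mu(\widehat G\le\tau)=b/12$ and $\int_{\|x\|\ge\lambda}\|x\|\,d\mu=b/12$. In each remaining round, take action $0$ and record the observation if $\widehat G(X_t)\le\tau$ or $\|X_t\|\ge\lambda$. Otherwise act greedily within $\widehat{\mathcal V}$.
> 4. From the records of Step 3, compute an ordinary least squares estimate $\widetilde M$ and $Q(H)=\sum_t\langle H,X_t\rangle^2$. Report the smallest interval containing
> $$\{\langle M,T\rangle:\ M\in\mathcal M_r,\ Q(M-\widetilde M)\le\sigma^2\chi^2_{d_1d_2,\,1-\alpha}\}.$$

### 3.2 Optimal Length of Confidence Intervals

**Assumption 2.** The parameters are distinct, $\|M_0\|<1$, and $M_0$ has rank exactly $r$. Its singular vector matrices $U_0,V_0$ satisfy $U_0^\top T\ne0$ or $TV_0\ne0$.

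The last condition is a weak form of Assumption 4 in HSZ. It holds whenever $T$ selects a nonzero entry of $M_0$.

Let $\mathcal F$ be the face of $\operatorname{conv}\{M_0,\dots,M_{K-1}\}$ that has $M_0$ in its relative interior. Put $E=\operatorname{span}(\mathcal F-M_0)$ and $k=\dim E$, so that $k=0$ exactly when $M_0$ is a vertex. Define
$$\omega(\delta,\epsilon)=\epsilon+\sup\big\{|\langle B,T\rangle|:\ B\in E,\ \|B\|\le\delta,\ \operatorname{dist}(M_0+B,\mathcal M_r)\le\epsilon\big\},$$
$$\delta_n=\big(R\sqrt{\log(en/R)}\big)^{-1/2},\qquad\epsilon_n=n^{-1/2}(n/R)^{\frac k{2k+2}} .$$
These are the accuracies available along and across the face, and $\epsilon_n\le C\delta_n$. The modulus $\omega$ measures how far the target can move along the face while the matrix stays close to rank $r$.

**Lemma 3.1.** *Under Assumption 2, there is a continuous, positively homogeneous, piecewise linear function $\Phi$ on $[0,\infty)^2$, with finitely many pieces and rational coefficients, such that $0\le\Phi(u,v)\le v$ and $\omega(e^{-u},e^{-v})\asymp e^{-\Phi(u,v)}$ for all large $u,v$.*

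In particular, multiplying the arguments of $\omega$ by constants changes it by at most a constant factor.

**Theorem 3.2.** *Under Assumptions 1 and 2, let $\log^3n\le R\le n$.*

*(i) For every $\alpha'>0$ there is $c>0$ such that the following holds for all large $n$. If a policy has $R_n\le R$ at this instance, every valid interval has length at least $c\,\omega(\delta_n,\epsilon_n)$ with probability at least $1-2\alpha-\alpha'$.*

*(ii) The interval of Algorithm 2 is valid for every $n$. At this instance, $R_n\le R$ for all large $n$, and the length is $O_p(\omega(\delta_n,\epsilon_n))$.*

Algorithm 2 does not know the instance. Its coverage is uniform, but its regret guarantee is pointwise, as Theorem 2.1 requires for small budgets. Since $\omega\ge\epsilon$, with equality at a vertex, we obtain the following.

**Corollary 3.3.** *Under Assumptions 1 and 2, valid intervals of length $O_p(n^{-1/2})$ are compatible with regret $o(n)$ if and only if $M_0$ is a vertex.*

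The linear regret in the inference theorem of HSZ is thus avoidable for two distinct parameters. For an action that is not a vertex, no root-$n$ method can avoid it.

## 4 Attainable Rates and Examples

If $R=n^{\rho+o(1)}$, the optimal length is $n^{-\gamma(\rho)+o(1)}$, where
$$\gamma(\rho)=\tfrac12\,\Phi\Big(\rho,\ \frac{1+k\rho}{k+1}\Big).\tag{1}$$
The value $\gamma(0)$ describes inference under polylogarithmic regret. For vector contexts the rank constraint is vacuous, and $\gamma(0)$ is either $0$ or $1/(2k+2)$. Matrix contexts allow many more values.

### 4.1 Three Actions

With three actions, $M_0$ is a vertex or lies inside an edge. In the second case, write $E=\mathbb RB$. Let $m$ be the smallest order of vanishing at $t=0$ among the minors of size $r+1$ of $M_0+tB$. Put $m=\infty$ if the whole line lies in $\mathcal M_r$.

**Theorem 4.1.** *Under the conditions of Theorem 3.2 with $k\le1$, the optimal length is as follows.*

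| Position of $M_0$ | Order of the length | $\gamma(0)$ |
|---|---|---|
| Vertex | $n^{-1/2}$ | $1/2$ |
| Edge, $\langle B,T\rangle=0$ | $(nR)^{-1/4}$ | $1/4$ |
| Edge, $\langle B,T\rangle\ne0$, $m<\infty$ | $\min\{\delta_n,(nR)^{-1/(4m)}\}$ | $1/(4m)$ |
| Edge, $\langle B,T\rangle\ne0$, $m=\infty$ | $\delta_n$ | $0$ |

*The possible values of $m$ are exactly $1,\dots,r-1$ and $\infty$. Each occurs with three parameters of rank $r$ and a single entry as the target, with $\langle B,T\rangle\ne0$.*

### 4.2 Four or More Actions

**Theorem 4.2.** *Over all $K,r,d_1,d_2$, and all instances and targets satisfying Assumptions 1 and 2, the set of values of $\gamma(0)$ is*
$$\{\tfrac12,\tfrac14\}\cup\big(\mathbb Q\cap[0,\tfrac16]\big).$$
*For all integers $1\le l\le m$, there are four parameters of rank $m+2$ and a single entry of $M_0$ for which*
$$\gamma(\rho)=\min\Big\{\frac{1+2\rho}6,\ l\max\Big(\frac\rho2,\ \frac{1+2\rho}{6m}\Big)\Big\}.\tag{2}$$

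No instance has $\gamma(0)$ strictly between $1/6$ and $1/4$, or strictly between $1/4$ and $1/2$. For $1<l<m$, the curve (2) has successive slopes $l/(3m)$, $l/2$ and $1/3$. The return on additional exploration is therefore neither convex nor concave on this scale.

## Appendix A: Proof of Main Theorems

For any policy, the Kullback–Leibler divergence from an instance to the one with $M_0$ replaced by $M_0\pm H$ is
$$\mathrm{KL}(H)=\frac1{2\sigma^2}\sum_t\mathbb E\big[I\{a_t=0\}\langle H,X_t\rangle^2\big],$$
where the expectation is under the first instance. All our lower bounds use the following lemma.

**Lemma A.1.** *Let $E$ be a subspace of dimension $k$. Suppose that $\sum_t\mathbb E[I\{a_t=0\}\|P_EX_t\|]\le C_0nb$ with $0<b\le1$. Then, with $C$ depending on $C_0,k,\sigma$,*
$$\mathrm{KL}(H)\le Cn\Big\{b\sqrt{\log(e/b)}\,\|P_EH\|^2+b^{\frac k{k+1}}\|P_{E^\perp}H\|^2\Big\}.$$
*The same holds when all expectations also average over a random $H\perp E$ of fixed norm, drawn independently of the contexts.*

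### A.1 Proof of Theorem 2.1(i)

**Step 1: The instances.** For $1\le j\le K-1$, let $M_j$ equal $I_r/(2\sqrt r)$ in the $j$th block of $r$ rows of the first $r$ columns, and zero elsewhere. These matrices are orthogonal and have norm $1/2$.

Let $\bar M$ be the average of $M_1,\dots,M_{k+1}$. Let $W$ be a uniformly random $d'\times r$ matrix with orthonormal columns, placed in the remaining $d'=d-(K-1)r$ rows of the same columns. For $\varepsilon\le1/2$, set
$$H=\varepsilon W/\sqrt r,\qquad M_0=\bar M+H .$$

Every parameter has $r$ equal nonzero singular values and norm at most one. Suppose $k\ge1$. Any $k$ parameters other than $M_0$ omit some $M_j$ with $1\le j\le k+1$. In the direction of that $M_j$, the matrix $M_0$ is at distance $1/(2k+2)\ge\Delta$ from their hull. In its own direction, each $M_j$ with $j\ge1$ is at least $1/4$ from the hull of all the others. The instances therefore lie in $\Theta_k$.

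Put $\bar g(x)=\max_{j\ge1}\langle M_j-\bar M,x\rangle$ and $E=\operatorname{span}\{M_j-\bar M:1\le j\le k+1\}$. Then $\bar g(x)\ge c\|P_Ex\|$. Conversely, $\bar g(x)\le\|P_Ex\|$ whenever $\langle\bar M,x\rangle\ge\langle M_j,x\rangle$ for all $j>k+1$. This event has probability at least $c$ and is independent of $P_Ex$. Hence $\mu(\bar g\le t)\asymp\min(t,1)^k$.

If $H'$ is supported on the last $d'$ rows, then $\langle H',X\rangle$ is independent of $\bar g(X)$. For $\|H'\|\le1$ it follows that
$$\int(\langle H',x\rangle-\bar g)_+\,d\mu\ge c_1\|H'\|^{k+1},\qquad\int(\langle H',x\rangle-\bar g/2)_+\,d\mu\le C_1\|H'\|^{k+1}.$$

**Step 2: Regret in terms of the posterior mean.** Every action $a$ satisfies
$$g_a(x)\ge(\langle H,x\rangle-\bar g(x))_++I\{a=0\}(\bar g(x)-\langle H,x\rangle).$$
Let $\bar H_t$ be the posterior mean of $H$ after round $t$. Given the past, $(X_t,a_t)$ is independent of $H$, so $H$ can be replaced by $\bar H_{t-1}$ in the expectation of the last term. With $\Gamma=\sum_t\mathbb E[I\{a_t=0\}\bar g(X_t)]$, the Bayes regret satisfies
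$$\bar R_n\ge c_1n\varepsilon^{k+1}+\frac\Gamma2-C_1\sum_t\mathbb E\|\bar H_{t-1}\|^{k+1}.\tag{3}$$

**Step 3: The posterior mean is small.** Write a $d'\times r$ standard Gaussian matrix in polar form $WS$. The factors are independent, and $\mathbb ES=c_*I_r$ with $c_*\ge\sqrt{d'}-\sqrt r\ge c\sqrt d$. Jensen's inequality gives $\mathbb Ee^{\langle A,W\rangle}\le e^{C\|A\|^2/d}$ for all $A$.

By the variational formula for entropy, any law of $W$ has squared mean norm at most $C/d$ times its divergence from the prior. The mutual information between $H$ and the data is at most the average divergence to the instance with $H=0$. So if $\Gamma\le C_0nb$, Lemma A.1 gives
$$\mathbb E\|\bar H_t\|^2\le C\varepsilon^2\cdot\frac{n\varepsilon^2b^{k/(k+1)}}{dr}\qquad(t\le n).\tag{4}$$

Choose $\varepsilon^{k+2}=c_2dr/n$ with $c_2$ small, and note that $\|\bar H_t\|\le\varepsilon$. If $\Gamma\ge2C_1n\varepsilon^{k+1}$, then (3) gives $\bar R_n\ge c_1n\varepsilon^{k+1}$.

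Otherwise, (4) with $b=\varepsilon^{k+1}$ gives
$$\mathbb E\|\bar H_t\|^{k+1}\le\varepsilon^k(\mathbb E\|\bar H_t\|^2)^{1/2}\le C\sqrt{c_2}\,\varepsilon^{k+1}.$$
Then (3) gives $\bar R_n\ge c_1n\varepsilon^{k+1}/2$. Substituting the value of $\varepsilon$ proves the claim. ∎

### A.2 Proof of Theorem 2.1(ii)

We first state four lemmas. A set is *star-shaped* if it contains the segment from $0$ to each of its points.

**Lemma A.2.** *Let $A\subset\mathbb R^q$ be star-shaped with $\mu(A)>0$, and let $\mathbb B$ be the unit ball. With constants depending only on $q$:*

*(i) $\mu(tA)\le t^q\mu(A)$ for $t\ge1$.*

*(ii) The norm $\|x\|$ is stochastically smaller under $\mu(\cdot\mid A)$ than under $\mu$. In particular, $\mu(A\cap\mathbb B)\ge c\mu(A)$.*

*(iii) If $A$ is convex, $f$ is linear, and $A'\subset A\cap\mathbb B$ has $\mu(A')\ge\theta\mu(A)$, then $\int_{A'}f^2d\mu\ge c\theta^3\mu(A)\sup_{A\cap\mathbb B}f^2$.*

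**Lemma A.3.** *Let $L$ be spanned by at most $K$ matrices in $\mathcal M_r$. Let $A\ni0$ be a convex set of positive measure that depends only on $P_Lx$. Given $N\ge Cp$ independent observations of action $i$ with contexts from $\mu(\cdot\mid A)$, the least squares error $H$ in Algorithm 1 satisfies, with probability at least $1-n^{-3}$,*
$$\|P_{L^\perp}H\|^2\le\int\langle H,x\rangle^2\,\mu(dx\mid A)\le Cp/N .$$

For an epoch with parameter $\nu$, define the population quantities
$$s_i^2\mu(g_i\le s_i)=\nu,\qquad A_i=\{g_i\le s_i\},$$
$$h_i(x)=\max_{j\ne i}\langle M_j-M_i,x\rangle,\qquad\Psi=\sum_is_i\,\mu(|h_i|\le s_i).$$

**Lemma A.4.** *There is $\eta>0$, depending only on $K$, with the following property. Suppose that*
$$|\langle\widehat M_i-M_i,x\rangle|\le\eta\{g_i(x)+s_i\|x\|\}\quad\text{for all }i\text{ and }x.\tag{5}$$
*Let $S$ be a subspace of dimension at most $3K$ containing all $M_j$ and $\widehat M_j$, and let $\mathbb B=\{\|P_Sx\|\le1\}$. Then, for every $i$:*

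*(i) $\mu(\widehat A_i\cap A_i\cap\mathbb B)\ge c\mu(A_i)$.*

*(ii) $\int_{\widehat A_i}g_i\,d\mu\le C\Psi$ and $\int(g_i-3\hat g_i)_+\,d\mu\le C\Psi$.*

**Lemma A.5.** *We have $\Psi\le C\nu^{\frac{k+1}{k+2}}$ on $\Theta_k$, and $\Psi\le C\nu$ on $\Theta_{K-1}$.*

**Step 1: Accuracy on the sampled regions.** The estimates have norm at most one and $\nu\le1$, so $\hat s_i\le C$ and $\mu(\widehat A_i)\ge c\nu$. The number of records of action $i$ in a complete epoch is binomial, with mean at least $\Lambda p\,\mu(\widehat A_i)/(K\nu)\ge c\Lambda p$.

For large $\Lambda$, Chernoff's inequality and Lemma A.3 give an event of probability at least $1-Cn^{-2}$ on which every refitted error $H_i$ satisfies
$$\int_{\widehat A_i}\langle H_i,x\rangle^2d\mu\le C\nu/\Lambda .\tag{6}$$
The constant does not depend on $\Lambda$.

**Step 2: Condition (5) holds in every epoch $\ell\ge1$.** Work on this event. Consider a complete epoch that either has $\ell=0$ or satisfies (5). Let $S$ contain the true, current and refitted parameters. The conclusion of Lemma A.4(i) holds. For $\ell=0$ it follows from Lemma A.2(ii), since $\widehat A_i$ is the whole space.

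Apply Lemma A.2(iii) in $S$. With (6), it gives
$$\sup_{A_i\cap\mathbb B}\langle H_i,x\rangle^2\le\frac{C\nu}{\Lambda\mu(A_i)}=\frac{Cs_i^2}\Lambda .$$
Any $x\ne0$ divided by $\max\{g_i(x)/s_i,\|x\|\}$ lies in $A_i\cap\mathbb B$. Therefore
$$|\langle H_i,x\rangle|\le C\Lambda^{-1/2}\{g_i(x)+s_i\|x\|\}.$$
Halving $\nu$ reduces $s_i$ by a factor of at most $\sqrt2$. For large $\Lambda$, condition (5) thus holds in the next epoch.

**Step 3: Summation.** The chosen action always has $X_t\in\widehat A_{a_t}$. By Lemma A.4(ii), the conditional regret per round is at most $C\Psi$ whenever (5) holds, and it is always at most $C$.

By Lemma A.5, epoch $\ell$ costs at most $Cp\,2^{\ell/(k+2)}$ on $\Theta_k$ and at most $Cp$ on $\Theta_{K-1}$. Summing over $2^\ell\le Cn/p$ proves both bounds. ∎

### A.3 Proof of Theorem 2.2

Put $k=K-2$, $b=R/n$ and $N=nb^{k/(k+1)}$.

**Step 1: Lower bound.** Use the instances of Section A.1, which lie in $\Theta_k\subset\Theta_1$, with $\varepsilon^2=c_2dr/N$. Since $dr/n\le b^{3/2}\le b^{(k+2)/(k+1)}$, we have $\varepsilon\le1/2$ and $\varepsilon^{k+1}\le b$ for small $c_2$.

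Inequality (3) now gives $\Gamma\le Cnb$, and (4) gives $\mathbb E\|\bar H_n\|^2\le\varepsilon^2/2$ for small $c_2$. The Bayes risk is $\varepsilon^2-\mathbb E\|\bar H_n\|^2\ge\varepsilon^2/2$. This is the first term.

For the second term, compare $M_0=\bar M$ with $M_0=\bar M+B$, where $B\in E$ and $\|B\|^2=c_3/(R\sqrt{\log(e/b)})$. Both instances lie in $\Theta_1$ for small $c_3$. At the first we have $g_0=\bar g$, so Lemma A.1 gives $\mathrm{KL}(B)\le Cc_3$. The two-point inequality yields risk at least $c\|B\|^2$.

**Step 2: A policy within budget.** Run Algorithm 1 for $\lfloor n/2\rfloor$ rounds and freeze its estimates. Since $p\le2dr$ and $C_*$ is large, at least one epoch is complete. With probability at least $1-Cn^{-2}$, condition (5) holds with $\nu\le Cdr/n$.

Let $L$ be the span of the estimates, and solve
$$\tau_i\,\mu(\hat g_i\le\tau_i)=b/12,\qquad\int_{\|P_Lx\|\ge\lambda}\|P_Lx\|\,d\mu=b/12 .$$
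Gaussian tail bounds give $\lambda\asymp\sqrt{\log(e/b)}$ and $\mu(\|P_Lx\|\ge\lambda)\asymp b/\lambda$.

In each remaining round, draw $i$ uniformly and toss a fair coin. On heads, take $i$ if $\hat g_i(X_t)\le\tau_i$. On tails, take $i$ if $\|P_LX_t\|\ge\lambda$. Otherwise act greedily. If $L=\{0\}$, omit the tails rule.

As $\hat g_i(x)\le2\|P_Lx\|$, the mean estimated gap is at most $b/6$. By Lemmas A.4(ii) and A.5, the total regret is at most $R/2+C(dr)^{2/3}n^{1/3}\le R$.

**Step 3: Estimation.** The $K-1$ matrices $\widehat M_j-\widehat M_i$ either span at most $k$ dimensions or are linearly independent. In the second case, some unit $v$ in their span has nonpositive inner product with all of them, and we restrict to $\langle v,x\rangle\ge0$. In both cases $\hat g_i\le t$ once at most $k$ further Gaussian coordinates have norm at most $t/2$. Hence $\mu(\hat g_i\le t)\ge c\min(t,1)^k$.

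Use this bound if $\tau_i\ge b^{1/(k+1)}$, and the definition of $\tau_i$ otherwise. Either way, $\mu(\hat g_i\le\tau_i)\ge cb^{k/(k+1)}$. The heads rule therefore gives at least $cN\ge cC_*dr$ observations of action $i$, outside an event of probability $Cn^{-2}$. Lemma A.3 estimates $P_{L^\perp}M_i$ with squared error at most $Cdr/N$.

For $P_LM_i$, regress $y_t$ on $P_LX_t$ over the tails observations. The residual is centered, independent of the regressors, and has variance at most $\sigma^2+1$. The regressors have uniform directions and norm at least $\lambda$, and their expected number is of order $R/\lambda$. By the matrix Chernoff inequality, their Gram matrix is at least $cR\lambda$ times the identity, except with probability $Ce^{-cR/\lambda}\le Cn^{-2}$. On that event the mean squared error is at most $C/(R\lambda)$.

Add the two components and project onto the unit ball. The exceptional events contribute $O(n^{-2})$. ∎

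### A.4 Proof of Theorem 3.2

The set $\mathcal F-M_0$ contains a ball in $E$, so $g_0(x)\ge c\|P_Ex\|$.

**Step 1: Lower bound.** By Lemma A.1,
$$\mathrm{KL}(H)\le C\big(\|P_EH\|^2/\delta_n^2+\|P_{E^\perp}H\|^2/\epsilon_n^2\big).$$
Fix a small $c_0>0$. We build two alternatives $M_0+H\in\mathcal M_r$.

By Assumption 2, $T$ is not orthogonal to the tangent space of the rank-$r$ manifold at $M_0$. This gives a first alternative with $\|H\|\le c_0\epsilon_n$ and $|\langle H,T\rangle|\ge cc_0\epsilon_n$.

For the second, let $B$ attain the supremum in $\omega(c_0\delta_n,c_0\epsilon_n)$, and let $M_0+H$ be a nearest point of $\mathcal M_r$ to $M_0+B$. Then $\|H-B\|\le c_0\epsilon_n$.

Both alternatives lie in $\Theta_0$ for large $n$ and have $\mathrm{KL}(H)\le Cc_0^2$. One of them has $|\langle H,T\rangle|\ge c\,\omega(c_0\delta_n,c_0\epsilon_n)$. For small $c_0$, its total variation distance from the truth is at most $\alpha'$. A valid interval then contains both target values with probability at least $1-2\alpha-\alpha'$ under the truth. Lemma 3.1 completes part (i).

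**Step 2: Validity.** The recorded rounds are determined by the first half of the data and the later contexts. Conditionally on these, $Q(M_0-\widetilde M)/\sigma^2$ is chi-squared with at most $d_1d_2$ degrees of freedom. This proves validity.

**Step 3: Identification of the face.** For large $n$, all errors $\|\check M_i-M_i\|$ are at most $C(\log n)^{-1/2}\le t_n/2$ with probability at least $1-Cn^{-2}$. On this event, $\widehat{\mathcal V}$ is the set of vertices.

Choose $x_0\perp E$ with $\langle M_j-M_0,x_0\rangle\le-1$ for every vertex outside $\mathcal F$. Such a vertex has weight at most $2t_n\|x_0\|<\sqrt{t_n}$ in any combination considered by the algorithm. On the other hand, $M_0$ is a combination of the vertices of $\mathcal F$ with fixed positive weights. So $\widehat{\mathcal F}$ is the vertex set of $\mathcal F$.

Each vertex is at positive distance from the hull of the others. By Section A.2, the first half therefore costs $O(\log^2n)$. With probability at least $1-Cn^{-2}$, it ends with (5) and $\nu\le C\log n/n$. The cone $\{g_j=0\}$ of a vertex has nonempty interior, so (5) implies $\|\widehat M_j-M_j\|\le Cs_j\le C\sqrt\nu$.

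Let $G$ be the population version of $\widehat G$. We obtain
$$g_0\le G,\qquad|\widehat G(x)-G(x)|\le\vartheta\|x\|,\qquad\vartheta=C\sqrt{\log n/n}.$$

**Step 4: Regret.** At each $x$, either $G\le2\widehat G$ or $G\le2\vartheta\|x\|$. The gap of the greedy action is also at most $2\vartheta\|x\|$. When positive, both this gap and $G$ equal one of finitely many nonzero linear forms $f$, and
$$\int_{|f|\le2\vartheta\|x\|}|f|\,d\mu\le C\vartheta^2 .$$
Finally, $g_0(x)\le2\|x\|$. The regret per round in the second half is thus at most $b/6+b/6+C\vartheta^2$. The total is at most $R/3+C\log^2n\le R$ for large $n$.

**Step 5: Length.** We show that, with probability tending to one,
$$Q(H)\ge c\max\big\{\|H\|^2/\delta_n^2,\ \|P_{E^\perp}H\|^2/\epsilon_n^2\big\}\quad\text{for all }H.\tag{7}$$
There are of order $R/\lambda\to\infty$ records with $\|X_t\|\ge\lambda\asymp\sqrt{\log(e/b)}$, and their directions are uniform. The law of large numbers gives the first bound.

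For the second, let $D$ be the ball of radius $1/8$ about $x_0$ in $E^\perp$. If $k=0$, then $\widehat G=0$ on $D$ for large $n$, and the bound follows from the law of large numbers.

Let $k\ge1$ and $\tau_0=b^{1/(k+1)}$, so that $\vartheta=o(\tau_0)$. Since $G\ge c\|P_Ex\|$, we have $\mu(\widehat G\le t)\le C(t+\vartheta)^k$, and hence $\tau\ge c\tau_0$.

For $z\in D$ and $u\in E$ with $\|u\|\le1/8$, the best vertex at $z+u$ lies in $\mathcal F$, so $G(z+u)\le2\|u\|$. All such contexts with $\|u\|\le c'\tau_0$ are therefore recorded. Their number is of order $n\tau_0^k=\epsilon_n^{-2}$. The rescaled vectors $(z,u/\tau_0)$ have a density bounded above and below on a fixed product of balls. The law of large numbers gives the second bound in (7).

Uniformly over matrices $M=M_0+H$ in the confidence set, $Q(H)=O_p(1)$. By (7), $B=P_EH$ satisfies $\|B\|=O_p(\delta_n)$ and
$$\operatorname{dist}(M_0+B,\mathcal M_r)\le\|H-B\|=O_p(\epsilon_n).$$
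Lemma 3.1 now gives $|\langle H,T\rangle|=O_p(\omega(\delta_n,\epsilon_n))$. ∎

### A.5 Proof of Theorem 4.1

The sum of the squared minors of size $r+1$ equals the elementary symmetric polynomial of degree $r+1$ in the squared singular values. Near $M_0$, the first $r$ singular values are bounded away from zero. Hence
$$\operatorname{dist}(M,\mathcal M_r)^2\asymp\text{the sum of the squared minors of size }r+1\text{ of }M.\tag{8}$$
For $m<\infty$, this gives $\operatorname{dist}(M_0+tB,\mathcal M_r)\asymp|t|^m$. The table follows from the definition of $\omega$, with $\epsilon_n=(nR)^{-1/4}$ on an edge.

Each minor is a polynomial in $t$ of degree at most $r+1$. It vanishes at $0$ and at both ends of the edge, since these are parameters in $\mathcal M_r$. A nonzero minor therefore vanishes at $0$ to an order between $1$ and $r-1$.

For the examples, let $J_m$ be the nilpotent Jordan block of size $m\le r-1$, and put
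$$A(t)=\operatorname{diag}(J_m+tI_m,\ 1+t,\ 1-t,\ I_{r-1-m}).$$
This matrix has size $r+1$ and determinant $t^m(1-t^2)$. Take the rank-$r$ parameters $A(0),A(1),A(-1)$, and target the entry $1+t$. For $m=\infty$, take $A(t)=(2+t)I_r$ and a diagonal entry. Here and below, we pad with zeros and rescale to norms below one. ∎

### A.6 Proof of Theorem 4.2

By (1) and Lemma 3.1, $\gamma(0)=\Phi(0,1)/(2k+2)$ with $\Phi(0,1)\in\mathbb Q\cap[0,1]$. For $k\ge2$ this is a rational number in $[0,1/6]$. For $k\le1$, Theorem 4.1 gives $1/2$, $1/4$ or a rational number in $[0,1/8]$. The values $1/2$, $1/4$ and $0$ all occur there. It remains to construct (2), which has $\gamma(0)=l/(6m)$.

Define an $(m+1)\times m$ matrix $P(x,y)$, affine in the scalars $x,y$, by
$$P(x,y)z=(z_2-xz_1,\ \dots,\ z_m-xz_{m-1},\ xz_m,\ yz_1-xz_l)^\top .$$
It maps $(1,x,\dots,x^{m-1})^\top$ to $(0,\dots,0,x^m,y-x^l)^\top$. Replacing its first column by this image is a column operation of determinant one. So every maximal minor is a polynomial combination of $x^m$ and $y-x^l$, and two of them equal these polynomials up to sign. Thus $P$ has rank $m-1$ at the origin and rank $m$ elsewhere.

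Let $(x_j,y_j)$, $j=1,2,3$, be the points $(0,2)$, $(1,-1)$ and $(-1,-1)$. Let $A(x,y)$ be block diagonal, with blocks $P(x,y)$ and the three columns $(x-x_j,\ y-y_j)^\top$. Set
$$M_0=A(0,0),\qquad M_j=A(x_j,y_j).$$
All four matrices have rank $r=m+2$, and $M_0$ is the centroid of the triangle formed by the others. So $k=2$.

Target the entry $y-2$, which is nonzero in $M_0$. By (8),
$$\operatorname{dist}(A(x,y),\mathcal M_r)\asymp|x|^m+|y-x^l|$$
near the origin. Consequently $\omega(\delta,\epsilon)\asymp\epsilon+\min(\delta,\epsilon^{1/m})^l$. The lower bound comes from taking $y=x^l$, and the upper bound from $|y|\le|x|^l+C\epsilon$. Substituting $\delta_n$ and $\epsilon_n$ gives (2). ∎

## Appendix B: Supporting Technical Results

### B.1 Proof of Lemma 3.1

For $B\in E$, let $f_1=\|B\|^2$, let $f_2$ be the polynomial in (8) at $M_0+B$, and let $f_3=\langle B,T\rangle^2$. If $f_3\equiv0$, take $\Phi=v$. If $f_3\not\equiv0$ and $f_2\equiv0$, take $\Phi=\min(u,v)$.

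Otherwise, we use Hironaka's theorem as stated by Atiyah (1970). For a real analytic $f\not\equiv0$ near $0\in\mathbb R^k$, there is a proper analytic map $\varphi$ from a manifold onto a neighborhood of $0$ with the following property. Around every point, in coordinates centered there, $f\circ\varphi$ is a monomial times a nonvanishing function.

Apply this to $f=f_1f_2f_3$. Each factor then has the same form, by unique factorization of analytic germs. By properness, finitely many coordinate cubes $[-1,1]^k$ centered on $\varphi^{-1}(0)$ have images that cover a neighborhood of $0$. On each cube,
$$(f_i\circ\varphi)^{1/2}\asymp\prod_j|z_j|^{w_{ij}},$$
where the vectors $w_i$ are nonnegative and rational. They are nonzero because $f_i(0)=0$.

Substitute $|z_j|=e^{-t_j}$. Up to bounded shifts in $u$, $v$ and the value, the negative logarithm of the supremum over this cube is
$$\min\{w_3\cdot t:\ t\ge0,\ w_1\cdot t\ge u,\ w_2\cdot t\ge v\}.$$
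This linear program is feasible and bounded. By duality, its value is a maximum of finitely many rational linear forms in $(u,v)$. It is therefore Lipschitz, and the shifts affect only constants. Let $\Phi$ be the minimum of $v$ and these values over the cubes. ∎

### B.2 Proof of Lemma A.1

Write $I=I\{a_t=0\}$, $U=\|P_EX_t\|$ and $\langle P_{E^\perp}H,X_t\rangle=\|P_{E^\perp}H\|Z$. In both the fixed and the random case, $Z$ is standard normal and independent of $U$. We have
$$\langle H,X_t\rangle^2\le2\|P_EH\|^2U^2+2\|P_{E^\perp}H\|^2Z^2,$$
and, for any $\lambda,\tau>0$,
$$IU^2\le\lambda IU+U^2I\{U>\lambda\},\qquad IZ^2\le IU/\tau+Z^2I\{U<\tau Z^2\}.$$
For $\lambda=C\sqrt{\log(e/b)}$, the first remainder has mean at most $Cb$. Since $\mathbb P(U<t)\le Ct^k$, the second has mean at most $C\tau^k$. Take $\tau=b^{1/(k+1)}$ and sum over rounds. ∎

### B.3 Proof of Lemma A.2

Part (i) follows by a change of variables, since the Gaussian density decreases along rays. For (ii), condition on the direction of $x$. Membership in $A$ then truncates the radius from above.

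For (iii), let $D=A\cap\mathbb B$ and $F=\sup_D|f|$. Since $0\in D$, the range of $f$ on $D$ has length at least $F$. The body $D$ contains the two cones joining any level section of $f$ to points where $f$ is extreme. Hence the density of $f$ under the uniform law on $D$ is at most $q/F$.

The Gaussian density varies by a factor less than two on $\mathbb B$, so $\mu(D\cap\{|f|\le tF\})\le4qt\mu(A)$. With $t=\theta/(8q)$, a subset of $A'$ of measure at least $\theta\mu(A)/2$ has $|f|>tF$. ∎

### B.4 Proof of Lemma A.3

Let $\|H\|_A^2=\int\langle H,x\rangle^2\mu(dx\mid A)$. Given $A$, the component $P_{L^\perp}X$ is standard Gaussian and independent of $P_LX$. So
$$\|H\|_A^2=\|P_LH\|_A^2+\|P_{L^\perp}H\|^2,$$
which gives the first inequality.

Apply Lemma A.2 in the span of $L$ and $H$. For $x\in A$ in this space, parts (ii) and (iii) give $|\langle H,x\rangle|\le C\|H\|_A\max(1,\|x\|)$. By (ii), the conditional sub-Gaussian norm of $\langle H,X\rangle$ is at most $C\|H\|_A$.

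For $H\in\mathcal M_{4r}$, the matrix $P_{L^\perp}H$ has rank at most $(K+4)r$, and $P_LH$ lies in a space of dimension at most $K$. Unit-norm matrices of rank at most $r'$ have a $t$-net of size $(9/t)^{(d_1+d_2+1)r'}$ (Candès and Plan, 2011, Lemma 3.1). So $\{H\in\mathcal M_{4r}:\|H\|_A\le1\}$ has covering numbers at most $(C/t)^{Cdr}$ in $\|\cdot\|_A$. By Dudley's inequality, its Gaussian width in this norm is at most $C\sqrt{dr}$.

We use the matrix deviation inequality of Liaw et al. (2017). If $\mathbf X$ has $N$ independent isotropic sub-Gaussian rows, and a subset of the unit ball has width $w$, then $\big|\|\mathbf Xh\|-\sqrt N\|h\|\big|\le C(w+u)$ on that subset, with probability at least $1-e^{-u^2}$. Take $u=C\sqrt{\log n}$. For $N\ge Cp$, the empirical norm is then within a factor two of $\|\cdot\|_A$ on $\mathcal M_{4r}$.

Given such a design, Dudley's inequality and Gaussian concentration give $\sum_t\xi_t\langle H,X_t\rangle\le C\sqrt{Np}\,\|H\|_A$ for all $H\in\mathcal M_{2r}$. The two events together have probability at least $1-n^{-3}$. The least squares error lies in $\mathcal M_{2r}$ and satisfies $\sum_t\langle H,X_t\rangle^2\le2\sum_t\xi_t\langle H,X_t\rangle$. The second inequality follows. ∎

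### B.5 Proof of Lemma A.4

All functions involved depend only on $P_Sx$, so we work in $S$. Take $\eta\le1/25$ and define $s(x)=\max\{s_j:x\in A_j\}$.

**Step 1: Comparison of gaps.** Let $x\in\mathbb B$. Let $l$ be a truly best action and $j$ an estimated best action at $x$. Then $s_l\le s(x)$. Condition (5) gives $g_j\le\eta(g_j+s_j+s_l)$, so $g_j\le(s_j+s_l)/2$. Thus either $s_j\le s_l$ or $x\in A_j$. In both cases $s_j\le s(x)$ and $g_j\le s(x)$.

By (5), the estimated and true maximal rewards differ by at most $2\eta s(x)$. Hence
$$|\hat g_i(x)-g_i(x)|\le\eta\{g_i(x)+s_i+2s(x)\}\qquad(x\in\mathbb B).\tag{9}$$

**Step 2: Part (i).** The set $D_i=\{s(x)>s_i/\sqrt\eta\}$ is a union of sets $A_j$, each of measure $\nu/s_j^2\le\eta\mu(A_i)$. So $\mu(D_i)\le K\eta\mu(A_i)$. On $\mathbb B\setminus D_i$, (9) gives
$$|\hat g_i-g_i|\le\eta g_i+3\sqrt\eta\,s_i .$$

On that set, $\hat g_i\le s_i$ implies $g_i\le2s_i$. By Lemma A.2(i) and (ii), $\mu(\hat g_i\le s_i)\le C_2\mu(A_i)$, where $C_2\ge1$ does not depend on $\eta$. The equation defining $\hat s_i$ then gives $\hat s_i\ge ts_i$ with $t=C_2^{-1/2}$.

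For small $\eta$, the condition $g_i\le ts_i/2$ implies $\hat g_i\le ts_i$ on $\mathbb B\setminus D_i$. Using Lemma A.2 again,
$$\mu(\widehat A_i\cap A_i\cap\mathbb B)\ge\{c(t/2)^{3K}-K\eta\}\,\mu(A_i).$$
This proves (i) for small $\eta$. It also gives $\hat s_i^2=\nu/\mu(\widehat A_i)\le Cs_i^2$.

**Step 3: Part (ii).** On $\mathbb B$, (9) gives $g_i\le\frac32\hat g_i+\frac12s_i+s(x)$. If $x\in\widehat A_i$ or $g_i(x)>3\hat g_i(x)$, it follows that
$$g_i(x)\le C_3\max\{s_i,s(x)\}$$
for a constant $C_3\ge1$.

Suppose also that $g_i(x)>0$. Let $s_j$ be this maximum, where $j=i$ or $x\in A_j$. Then $h_j\le g_j\le C_3s_j$. If $h_j<0$, then $j$ is the best action, so $j\ne i$ and $h_j\ge-g_i\ge-C_3s_j$. Thus $|h_j|\le C_3s_j$.

For general $x\in S$, apply this to $x/\varrho$ with $\varrho=\max(1,\|x\|)$. On $\widehat A_i\cup\{g_i>3\hat g_i\}$ we obtain
$$g_i(x)\le C_3\varrho\sum_js_jI\{|h_j(x)|\le C_3\varrho s_j\}.$$
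Outside $\mathbb B$, each indicator depends only on the direction of $x$. Any direction that satisfies it also has $|h_j|\le C_3s_j$ inside $\mathbb B$. Since radius and direction are independent, the right side has integral at most $C\sum_js_j\mu(|h_j|\le C_3s_j)$. The sets $\{|h_j|\le s_j\}$ are star-shaped, so Lemma A.2(i) bounds this by $C\Psi$. ∎

### B.6 Proof of Lemma A.5

Fix $i$, and write $s=s_i$, $h=h_i$ and $A=A_i=\{h\le s\}$. Let $\zeta$ be the distance from $M_i$ to the hull of the other parameters. We prove
$$\mu(|h|\le s)\le C\frac s{s+\zeta}\,\mu(A),\qquad\text{and}\qquad\mu(A)\le C(s+\zeta)^k\ \text{ on }\Theta_k.\tag{10}$$
Since $s^2\mu(A)=\nu$, the first bound gives $s\mu(|h|\le s)\le C\nu/(s+\zeta)$. The second gives $s+\zeta\ge c\nu^{1/(k+2)}$. On $\Theta_{K-1}$ we have $\zeta\ge\Delta$. The lemma therefore follows from (10).

**The first bound.** We may assume $s\le\zeta$. There is a unit $v$ in the span of the parameters with $h(v)\le-\zeta$. For $t=3s/\zeta$, subadditivity of $h$ gives $A+tv\subset\{h<-s\}$. By Jensen's inequality and Lemma A.2(ii),
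$$\mu(A+tv)=\int_Ae^{-t\langle v,x\rangle-t^2/2}\,d\mu\ge e^{-Ct}\mu(A).$$
Hence $\mu(|h|\le s)=\mu(A)-\mu(h<-s)\le Ct\mu(A)$.

**The second bound.** Put $\theta=\Delta/(8K)$. We may assume $k\ge1$ and $\zeta\le\theta^2/2$. Let $Y=\sum_{j\ne i}w_jM_j$ be the nearest point of the hull, and let $J=\{j:w_j\ge\theta\}$. Renormalizing the weights on $J$ gives a point $Y'$ with $\|Y-Y'\|\le2K\theta$.

Consider the map $z\mapsto\sum_{j\in J}z_jM_j$ on vectors with sum zero. Suppose that it has fewer than $k$ singular values of size at least $\theta$. Then all $M_j-Y'$ with $j\in J$ lie within $\sqrt2\theta$ of a subspace of dimension at most $k-1$. Their projections onto this subspace have $0$ in their hull.

By Carathéodory's theorem, $Y'$ is then within $\sqrt2\theta$ of the hull of at most $k$ of these parameters. So $M_i$ is within $\zeta+2K\theta+\sqrt2\theta<\Delta$ of that hull, which is impossible on $\Theta_k$.

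The image of $\{\|z\|\le\theta\}$ therefore contains a ball of radius $\theta^2$ in a $k$-dimensional subspace $E'$. For such $z$, the weights $w+z$ remain nonnegative and sum to one. It follows that
$$h(X)\ge\theta^2\|P_{E'}X\|+\langle Y-M_i,X\rangle\ge\tfrac12\theta^2\|P_{E'}X\|-\zeta|Z|,$$
where $Z$ is standard normal and independent of $P_{E'}X$. Thus $\mu(A)\le C\,\mathbb E(s+\zeta|Z|)^k\le C(s+\zeta)^k$. ∎
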